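# Short Recurrences for the Communication Hiding Conjugate Gradient Method at Any Pipeline Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pipelined Conjugate Gradient method p($l$)-CG overlaps each global reduction with $l$ matrix-vector products, at a cost in storage and vector work that grows linearly with $l$. We ask whether this growth is necessary. It is unavoidable for storage if the method must produce every CG iterate with a bounded lag. It disappears if the method only has to produce an iterate that is at least as accurate. For a symmetric positive definite matrix with a known upper bound on its spectrum, we derive a method of arbitrary pipeline length that has the vector operations of classic CG and needs $O(l)$ additional scalar operations per iteration. In exact arithmetic its error never exceeds that of p($l$)-CG. A regularized version is analyzed in floating point arithmetic, coefficients included. If the rounding level is below a fixed inverse power of $l$, the condition number and the iteration count, it does not break down, satisfies a minimax convergence bound of Greenbaum's type, and has the residual gap of classic CG. The exponent is not optimized, and no numerical experiments are reported.

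**Index Terms.** Conjugate Gradients, Pipelining, Latency hiding, Short recurrences, Modified moments, Attainable accuracy.

## 1 Introduction

On large parallel machines the Conjugate Gradient method (CG) [13] is slowed down by the global reductions in its dot products. Pipelined methods overlap these reductions with sparse matrix-vector products (SpMVs). Ghysels and Vanroose [8] hide a reduction behind one SpMV, and the p($l$)-CG method [5] hides it behind $l$ of them. Cools, Cornelis and Vanroose [4] improve the accuracy of p($l$)-CG by updating $l+1$ bases with three-term recurrences.

A deep pipeline is expensive. For a system of order $N$, the algorithm of [4] stores about $4l$ vectors and spends $(6l+10)N$ flops per iteration on vector operations. It may also suffer square root breakdowns, and its delay of convergence is left open in [4]. Other approaches have related costs. Predict-and-recompute CG [3] uses two SpMVs per iteration for a pipeline of length one. The $s$-step methods store a number of vectors proportional to $s$, and their error bounds involve the conditioning of a local basis [1]. The difficulty of obtaining convergence guarantees for pipelined variants is discussed in [12].

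Only one of the $l+1$ bases in [4] is ever multiplied by $A$. This raises the question studied here: *are the other $l$ bases needed at all?*

They are not. With the Chebyshev shifts used in [4], the vectors of that one basis are, up to scaling, residuals of the original system, and they are no larger than the CG residuals. Three results follow.

- For every $l$, the vector loop of classic CG, run with different scalars, has pipeline length $l$. In exact arithmetic it is at least as accurate as p($l$)-CG in every iteration (Theorem 1).
- Its lag of $l$ iterations is optimal, and producing the CG iterates themselves with bounded lag requires at least $l+1$ vectors (Proposition 1).
- With two small scalar corrections per iteration, it satisfies a complete finite precision convergence and accuracy bound, under a precision requirement that is polynomial in $l$, the condition number and the iteration count (Theorem 2).

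Several ingredients are known. Van Rosendale [15] proposed look-ahead scalar recurrences fed by two dot products per iteration, while also carrying the vectors $A^kr$ and $A^kp$. Our scalar recurrences are a Chebyshev form of this idea, related to the modified moment algorithms in [7], [9]. Adding a small positive term to a computed Gram matrix is familiar from shifted Cholesky QR [6]. The last stage of our analysis rests on Greenbaum [10], [11], Paige [14] and Chen [2]. To our knowledge, the removal of the auxiliary vectors and the reduction of the computed process to a perturbed CG process are new.

Section 2 recalls p($l$)-CG and proves the lower bounds. Section 3 derives the method, Section 4 analyzes it in finite precision, and Section 5 concludes.

## 2 Deep pipelined Conjugate Gradients

### 2.1 Basis recurrence relations in exact arithmetic

Let $A$ be symmetric positive definite, $b\neq0$ and $x^*=A^{-1}b$. We divide the system by a known upper bound on $\|A\|$, so that $\operatorname{spec}(A)\subset(0,1]$, and we start from the zero vector. Hats denote the vectors of classic CG. Thus $\hat r_0=\hat p_0=b$ and

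$$\hat x_{j+1}=\hat x_j+\alpha_j\hat p_j,\qquad \hat r_{j+1}=\hat r_j-\alpha_jA\hat p_j,\qquad \hat p_{j+1}=\hat r_{j+1}+\beta_j\hat p_j, \tag{1}$$

with $\alpha_j=\|\hat r_j\|^2/(\hat p_j,A\hat p_j)$ and $\beta_j=\|\hat r_{j+1}\|^2/\|\hat r_j\|^2$. The Lanczos vectors $v_j=(-1)^j\hat r_j/\|\hat r_j\|$ have recurrence coefficients

$$\gamma_j=\frac1{\alpha_j}+\frac{\beta_{j-1}}{\alpha_{j-1}},\qquad \delta_j=\frac{\sqrt{\beta_j}}{\alpha_j}, \tag{2}$$

where terms with index $-1$ are omitted.

The algorithm of [4] updates the vectors $\prod_{i<k}(A-\sigma_iI)v_j$ for $k=0,\dots,l$. It applies $A$ at level $k=l$, and uses the lower levels to recover $v_j$ and form $\hat x_j$ in iteration $l+j$.

Let $T_d$ be the Chebyshev polynomial of degree $d$, and write $\theta_d(t)=T_d(1-2t)$. The Chebyshev shifts for $[0,1]$ are the zeros $\sigma_k=\sin^2\frac{(2k+1)\pi}{4l}$, $0\le k<l$, of $P=\theta_l$. The key properties are

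$$P(0)=1,\qquad |P(t)|\le1\quad(0\le t\le1). \tag{3}$$

### 2.2 On the price of the CG iterates

Consider deterministic methods that start from $b$ and, in each iteration $i=0,1,\dots$, perform one SpMV and form linear combinations. Such a method has *pipeline length $l$* if the coefficients in iteration $i$ depend only on dot products among $b$ and vectors formed in iterations up to $i-l$. The p($l$)-CG method is an example.

**Proposition 1.** *Consider a method of pipeline length $l\ge1$ in exact arithmetic.*

*(i) For every $j\ge0$ there is a problem with $\hat x_{j+1}=x^*$ on which its iterate after $l+j$ iterations differs from $x^*$.*

*(ii) Suppose that, for some fixed $L$, it forms every CG iterate $\hat x_j$ in iteration $j+L$, on every problem. Then on some problem it keeps at least $l+1$ vectors between two iterations.*

*Proof.* Take $b=e_1$, and let $A$ be a Jacobi matrix with spectrum in $(0,1)$ and diagonal $\gamma_0,\gamma_1,\dots$. Every vector formed is a polynomial in $A$ applied to $b$. Dot products of vectors of degree at most $j$ do not depend on $\gamma_j$.

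(i) Let $A$ have order $j+1$, and vary $\gamma_j$ in a small interval. The iterate after $l+j$ iterations is $q(A)b$ with $q$ independent of $\gamma_j$. If it always equaled $x^*$, then $1-tq(t)$ would vanish at the eigenvalues of all these matrices. That set is infinite, which is impossible.

(ii) Let $A$ have large order, so that the polynomials are unique. Let $d_i$ be the largest degree formed up to iteration $i$. It grows by at most one per iteration.

The polynomial of $\hat x_j$ has degree $j-1$. Its leading coefficient is, up to sign, the reciprocal of the $j$-th leading principal minor of $A$, so it depends on $\gamma_{j-1}$. Hence $d_{j+L-l}\ge j$, and the degree fails to grow at most $L-l+1$ times.

There is therefore an $i\ge L$ such that the degree grows in each of the iterations $i+1,\dots,i+l+1$. Their SpMV results have distinct degrees above $d_i$. Any vector of degree at most $d_i$ formed during these iterations thus lies in the span of the vectors kept after iteration $i$. This applies to the $l+1$ independent iterates formed in them, whose degrees are at most $i+l-L\le d_i$. ∎

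### 2.3 Scope and limitations

Proposition 1 leaves room for methods whose iterates differ from $\hat x_j$ but are equally accurate, and we construct one. Its finite precision analysis covers the unpreconditioned case. It proves polynomial dependence on all parameters, but the exponent it yields is too large to certify realistic computations in double precision.

## 3 Deriving short recurrence relations

### 3.1 Derivation of the method

By (3), $P(A)\hat r_j$ is the residual obtained by following $j$ CG steps with $l$ Chebyshev steps. Polynomials in $A$ commute, so the Chebyshev steps can be taken first. The remaining steps then need the coefficients $\alpha_j,\beta_j$ of the original CG process, $l$ iterations later than CG would need them.

Define $\tilde\alpha_0=2$ and $\tilde\beta_0=\frac12$, and $\tilde\alpha_i=4$ and $\tilde\beta_i=1$ for $0<i<l$. Then reset $\tilde\beta_{l-1}=0$.

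**Algorithm 1.** Input: $A$, $b$, $l\ge1$, $\eta\ge0$.

Set $x_0=0$, $r_0=p_0=b$ and $\nu_0=(b,b)$. For $i=0,1,\dots$:

1. Compute $s=Ap_i$.
2. If $i\ge l$, finalize the reduction of iteration $i-l$. Obtain $(\tilde\alpha_i,\tilde\beta_i)=(\alpha_{i-l},\beta_{i-l})$ from (4)–(5) below.
3. Set $x_{i+1}=x_i+\tilde\alpha_ip_i$ and $r_{i+1}=r_i-\tilde\alpha_is$.
4. Initiate one reduction for $\mu_i=(p_i,s)$ and $\nu_{i+1}=(r_{i+1},r_{i+1})$.
5. Set $p_{i+1}=r_{i+1}+\tilde\beta_ip_i$.

To specify the scalars, put

$$\phi_d=\theta_d\quad(d<2l),\qquad \phi_{2l}=P^2,\qquad \phi_{2l+1}=tP^2.$$

We use arrays $R_j,C_j,D_j$ whose entries $d$ represent $(\hat r_j,\phi_d(A)\hat r_j)$, $(\hat r_j,\phi_d(A)\hat p_j)$ and $(\hat p_j,\phi_d(A)\hat p_j)$. Multiplication by $t$ acts on an array $F$ by

$$(XF)[d]=\tfrac12F[d]-\tfrac14\big(F[d+1]+F[|d-1|]\big)\quad(d<2l),\qquad (XF)[2l]=F[2l+1].$$

In the formula for $d=2l-1$, the entry $F[2l]$ is replaced by $2F[2l]-F[0]$, because $\theta_{2l}=2P^2-1$.

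The initial values are

$$\begin{aligned}
&R_0[0]=(1+\eta)\nu_0, && R_0[2i]=2\nu_i-\nu_0\quad(0<i<l),\\
&R_0[2l]=\nu_l, && R_0[2i+1]=\nu_0-\tfrac12\tilde\alpha_i^2\mu_i\quad(0\le i<l),
\end{aligned}\tag{4}$$

and $C_0=D_0=R_0$. With $\rho_j=R_j[0]$, the recurrences are

$$\begin{aligned}
D_j[2l+1]&=\mu_{l+j},\qquad \alpha_j=\rho_j/(XD_j)[0],\\
H_j[0]&=0,\qquad H_j[d]=C_j[d]-\alpha_j(XD_j)[d] &&(1\le d\le2l),\\
R_{j+1}[d]&=R_j[d]-\alpha_j\big(X(C_j+H_j)\big)[d]+\eta\rho_j\mathbf 1_{d=0} &&(d<2l),\\
R_{j+1}[2l]&=\nu_{l+j+1},\qquad \beta_j=\rho_{j+1}/\rho_j,\\
C_{j+1}[d]&=R_{j+1}[d]+\beta_jH_j[d] &&(d\le2l),\\
D_{j+1}[d]&=R_{j+1}[d]+2\beta_jH_j[d]+\beta_j^2D_j[d]+\eta\rho_{j+1}\mathbf 1_{d=0} &&(d\le2l).
\end{aligned}\tag{5}$$

These formulas are evaluated along diagonals. Assign weights as follows:

- entry $d$ of $R_j$, $C_j$ and $D_j$ has weight $2j+d$;
- $H_j[d]$ has weight $2j+d+1$;
- $\alpha_j$ and $\mu_j$ have weight $2j+1$;
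- $\beta_j$ and $\nu_{j+1}$ have weight $2j+2$.

No formula uses a quantity of greater weight than its result. When $\mu_j$ and $\nu_{j+1}$ arrive, we can therefore evaluate the $O(l)$ quantities of weights $2j+1$ and $2j+2$, which include $\alpha_j$ and $\beta_j$. This happens in iteration $l+j$, so the pipeline length is $l$. Only the last few diagonals, and the coefficients and zeroth entries of the last $l+O(1)$ levels, have to be kept.

**Theorem 1.** *Let $\operatorname{spec}(A)\subset(0,1]$ and $\eta=0$. In exact arithmetic, up to the termination of CG, (4)–(5) produce the CG coefficients and*

$$x^*-x_{l+j}=P(A)(x^*-\hat x_j).$$

*In particular, $\|A^a(x^*-x_{l+j})\|\le\|A^a(x^*-\hat x_j)\|$ for every real $a$.*

*Proof.* The Chebyshev recurrence gives $r_i=\theta_i(A)b$ for $i\le l$, and $p_l=r_l$. We have $\tilde\alpha_iAp_i=r_i-r_{i+1}$, and

$$2\theta_i^2=1+\theta_{2i},\qquad (\theta_i-\theta_{i+1})^2/t=2(1-\theta_{2i+1}).$$

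So (4) gives $R_0[d]=(b,\phi_d(A)b)$.

Suppose that the entries $d\le 2l$ of level $j$ have their intended values, and that $r_{l+j}=P(A)\hat r_j$ and $p_{l+j}=P(A)\hat p_j$. Then $\mu_{l+j}=(\hat p_j,AP(A)^2\hat p_j)$, and $\alpha_j$ is the CG step length. It follows that $r_{l+j+1}=P(A)\hat r_{j+1}$, so $R_{j+1}[2l]$ is correct.

Next, $H_j[d]=(\hat r_{j+1},\phi_d(A)\hat p_j)$, which vanishes for $d=0$. The remaining lines of (5) are bilinear expansions of (1). Thus $\beta_j$ and level $j+1$ are correct, and $p_{l+j+1}=P(A)\hat p_{j+1}$. Finally, $r_i=b-Ax_i$, and (3) gives the inequality. ∎

**Example 1.** Let $l=1$, $A=\operatorname{diag}(1,\frac14)$ and $b=(1,1)^T$. Then $r_1=(-1,\frac12)^T$ and $R_0=(2,-\frac12,\frac54)$. The recurrences give $\alpha_0=\frac85$, $\beta_0=\frac9{25}$ and $\alpha_1=\frac52$. Hence $r_2=(\frac35,\frac3{10})^T$ and $r_3=0$.

### 3.2 Computational costs and storage requirements

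Algorithm 1 forms $x_{l+j}$ one iteration before p($l$)-CG forms $\hat x_j$. By Proposition 1(i), its lag behind CG cannot be reduced.

Each method in the table uses one SpMV per iteration. The first four rows are from [4]. Flops are counted in units of $N$, and storage excludes $x$ and $b$.

| Method | Reductions | SpMVs overlapped | Flops | Vectors |
|---|---|---|---|---|
| CG | 2 | 0 | 10 | 3 |
| p-CG [8] | 1 | 1 | 16 | 6 |
| p($l$)-CG [5] | 1 | $l$ | $6l+10$ | $\max(3l+3,7)$ |
| p($l$)-CG [4] | 1 | $l$ | $6l+10$ | $\max(4l+1,7)$ |
| **Algorithm 1** | **1** | $l$ | **10** | **3** |

**Remark 1. Stopping criterion.** We have $\|r_{l+j}\|^2\le\rho_j$, and $\rho_j$ is known when $r_{l+j}$ is formed. The stopping test needs no further reduction.

### 3.3 A preconditioned algorithm

Let $M$ be symmetric positive definite with $\operatorname{spec}(M^{-1}A)\subset(0,1]$. Use $p_0=M^{-1}b$, $\nu_i=(r_i,M^{-1}r_i)$ and $p_{i+1}=M^{-1}r_{i+1}+\tilde\beta_ip_i$. This is Algorithm 1 for $M^{-1/2}AM^{-1/2}$, so Theorem 1 applies to the transformed system. The vector operations are those of preconditioned CG.

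## 4 Analyzing rounding error propagation

### 4.1 Convergence and accuracy in finite precision

From here on, the variables of Algorithm 1 are the computed ones. We assume that

$$\begin{aligned}
\|\mathrm{fl}(Av)-Av\|&\le\epsilon\|v\|,\\
\|\mathrm{fl}(u+av)-(u+av)\|&\le\epsilon(\|u\|+|a|\,\|v\|),\\
|\mathrm{fl}((u,v))-(u,v)|&\le\epsilon\|u\|\,\|v\|.
\end{aligned}$$

Scalar operations have relative error at most $\epsilon$, adding zero is exact, and there is no underflow or overflow. The usual dimensional factors are included in $\epsilon$.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\operatorname{spec}(A)\subset(0,1]$ and $l,m\ge1$. Put $\kappa=\max\{1/\lambda_{\min}(A),4l^2\}$ and $K=\max\{m,\kappa\}$, and assume that*

$$K^c\sqrt\epsilon\le\eta\le K^{-4c}. \tag{6}$$

*Let $\Sigma$ be the set of real points within $K^c\sqrt\eta$ of an eigenvalue of $A$ or a shift $\sigma_k$, and let*

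$$\mathcal M_j=\min_{\deg q\le j,\ q(0)=1}\ \max_{t\in\Sigma}|q(t)|.$$

*Then the first $l+m$ iterations of Algorithm 1 do not break down, and for $0\le j\le m$,*

$$\|b-Ax_{l+j}\|\le2\sqrt\kappa\,\mathcal M_j\,\|b\|+O\big((l+j)\,\epsilon\big)\,\|x^*\|. \tag{7}$$

*The constant in $O(\cdot)$ is absolute.*

**Remark 2. Reading the bound.** The choice $\eta=\epsilon^{1/3}$ satisfies (6) whenever $\epsilon\le K^{-12c}$, so $O(\log K)$ bits beyond the dimensional factors suffice. The shifts delay convergence as $l$ additional eigenvalues would. Since $\Sigma\subset[1/(2\kappa),2]$, we always have $\mathcal M_j\le2e^{-j/\sqrt\kappa}$.

The last term of (7) contains neither $\eta$ nor $\kappa$, and $l$ enters it only through the iteration count. On the other hand, the radius of the intervals in $\Sigma$ is at best of order $\epsilon^{1/4}$. This is larger than the radius known for the standard Lanczos algorithm [2].

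The idea of the proof is as follows. The dot products cannot see spectral mass at the zeros of $P$, so errors in (5) behave like fictitious mass near the shifts. The terms with $\eta$ make that mass positive. It then belongs to a larger symmetric positive definite problem.

We write $O^*(y)$ for a quantity of norm at most $K^{c_0}y$, with $c_0$ absolute and independent of $c$. There are finitely many such estimates, and $c$ is chosen large enough at the end.

### 4.2 Absorbing local rounding errors

Put $h=\sqrt\epsilon\le\frac12$ and $Q(t)=\max\{|P(t)|,h\}$. Let $\Xi$ be the set of the $2l$ solutions of $P(t)^2=h^2$, and let $\Lambda_\xi$, $\xi\in\Xi$, be its Lagrange polynomials.

**Lemma 1.** *Each $\xi\in\Xi$ lies in $[1/(4l^2),1]$ and within $h$ of a shift. In the basis $\theta_0,\dots,\theta_{2l-1}$, the polynomial $\Lambda_\xi$ has constant coefficient $1/(2l)$, and the moduli of its coefficients sum to at most $2/h$. Moreover, $|\Lambda_\xi|\le3Q/h$ on $[0,1]$.*

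*Proof.* Write $\xi=\sin^2(\vartheta/2)$. Then $l\vartheta=(k+\frac12)\pi\pm\arcsin h$ for some $0\le k<l$, which gives the first claim. With $y=1-2t$ and $y'=\cos\vartheta$, define for $n\in\{l,2l\}$

$$L_n(t)=\frac{T_n(y)-T_n(y')}{(y-y')T_n'(y')}=\frac1n+\frac2n\sum_{d=1}^{n-1}\frac{\sin(n-d)\vartheta}{\sin n\vartheta}\,\theta_d(t).$$

We have $\Lambda_\xi=L_{2l}$ and $|\sin2l\vartheta|=2h\sqrt{1-h^2}\ge h$, which gives the second claim. Finally, $L_{2l}=L_l\cdot(P+P(\xi))/(2P(\xi))$, and $|L_l|\le2/\sqrt{1-h^2}\le3$ on $[0,1]$. ∎

An *extension* is a symmetric matrix $B=A\oplus B'$ in which every eigenvalue $t$ of $B'$ lies in $\operatorname{spec}(A)\cup\Xi$ and satisfies $|P(t)|\le h$. Define $J(u\oplus u')=Q(A)u$. Then

$$\operatorname{spec}(B)\subset[1/\kappa,1],\qquad JB=AJ,\qquad\|J\|\le1,\qquad\|J^TJ-P(B)^2\|\le\epsilon. \tag{8}$$

When an extension is enlarged, existing vectors are padded with zeros.

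**Lemma 2.** *Let $Y=O^*(1)$ have one or two columns in the space of an extension. Suppose that a matrix $Z$ and symmetric matrices $G_d$ satisfy*

$$Z=JY+O^*(\epsilon),\qquad G_d=Y^T\theta_d(B)Y+\eta I\,\mathbf 1_{d=0}+O^*(\epsilon)\quad(d<2l).$$

*Then in a larger extension there is a $Y'$ with*

$$JY'=Z,\qquad Y'^T\theta_d(B)Y'=G_d\quad(d<2l),\qquad\|Y'-Y\|\le2\sqrt\eta.$$

*Proof.* Put $E=Q(A)^{-1}(Z-JY)\oplus0$ and $Y_1=Y+E$. Then $JY_1=Z$ and $E=O^*(h)$. Lemma 1 also gives $\Lambda_\xi(B)E=O^*(\epsilon/h)=O^*(h)$.

Extend $\theta_d\mapsto G_d$ linearly to a map $G$ on polynomials of degree below $2l$. By Lemma 1,

$$W_\xi:=G(\Lambda_\xi)-Y_1^T\Lambda_\xi(B)Y_1=\frac{\eta}{2l}I+O^*(h).$$

Hence $0\preceq W_\xi\preceq(\eta/l)I$ by (6).

For each $\xi$, append the block $\xi I$ to $B$ and the rows $W_\xi^{1/2}$ to $Y_1$. Call the result $Y'$. Lagrange interpolation gives $Y'^Tf(B)Y'=G(f)$ whenever $\deg f<2l$. The appended rows are annihilated by $J$ and have norm at most $\sqrt{2\eta}$. ∎

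### 4.3 The computed process as a perturbed CG process

**Lemma 3.** *The numbers $\rho_0,\dots,\rho_m$ are positive and $\rho_0\le\frac43\|b\|^2$. There is an extension with vectors $u_j,w_j$, $0\le j\le m$, such that $w_0=u_0$, $\|B^{-1}u_0\|\le\frac32\|x^*\|$, and the following hold.*

*(a) $Ju_j=r_{l+j}$ and $Jw_j=p_{l+j}$.*

*(b) For $d<2l$, exactly,*

$$R_j[d]=(u_j,\theta_d(B)u_j),\qquad C_j[d]=(u_j,\theta_d(B)w_j),\qquad D_j[d]=(w_j,\theta_d(B)w_j).$$

*(c) For $j<m$, with $\alpha_j=\rho_j/(w_j,Bw_j)$ and $\beta_j=\rho_{j+1}/\rho_j$,*

$$u_{j+1}=u_j-\alpha_jBw_j+f_j,\qquad w_{j+1}=u_{j+1}+\beta_jw_j+g_j,$$

*where $\|f_j\|\le2\sqrt{\eta\rho_j}$ and $\|g_j\|\le2\sqrt{\eta\rho_{j+1}}$.*

In the rest of the analysis, $\alpha_j$ and $\beta_j$ denote these exact quotients. By (b) and (8), the computed coefficients differ from them by relative errors $O^*(\epsilon)$. We count this difference among the rounding errors of the operations that use them.

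*Proof.* We use induction on $j$. Only (a)–(c), whose constants are explicit, are carried from one level to the next.

*Initialization.* In an eigenbasis, a Chebyshev step with coefficients $(4,1)$ multiplies $(r,p)$ by

$$\begin{pmatrix}1&-4t\\1&1-4t\end{pmatrix}.$$

This matrix has determinant one and trace in $[-2,2]$, so its $k$-th power has norm $O(k)$. The first and last Chebyshev steps are bounded. The first $l$ iterations therefore have errors $O^*(\epsilon)\|b\|$. Consequently $r_l=P(A)b+O^*(\epsilon)\|b\|$, and

$$R_0[d]=(b,\theta_d(A)b)+\eta\|b\|^2\mathbf 1_{d=0}+O^*(\epsilon)\|b\|^2\qquad(d<2l).$$

Let $B'$ be the restriction of $A$ to its eigenspaces with $|P|<h$. Put $\Pi=P(A)Q(A)^{-1}$ and $u=\Pi b\oplus(I-\Pi^2)^{1/2}b$. Then $Ju=P(A)b$, and $(u,f(B)u)=(b,f(A)b)$ for every function $f$.

Apply Lemma 2 to $Y=u/\|b\|$, with $Z=r_l/\|b\|$ and $G_d=R_0[d]/\|b\|^2$. Set $u_0=w_0=\|b\|Y'$. Since $\|u_0-u\|\le2\sqrt\eta\|b\|$ and $\|b\|\le\|x^*\|$, the claims for level zero follow.

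*Bounds implied by the induction hypothesis.* Assume the claims through level $j$. Since $C_i[0]=\rho_i$, we have $\|u_i\|^2=(u_i,w_i)=\rho_i$ for $i\le j$. Hence $\|w_i\|\ge\|u_i\|$ and $0<\alpha_i\le\kappa$. Also

$$\|u_i-\alpha_iBw_i\|_{B^{-1}}^2=\|u_i\|_{B^{-1}}^2-\alpha_i\rho_i. \tag{9}$$

Thus the $B^{-1}$-norm of $u_i$ grows by a factor of at most $1+2\sqrt{\kappa\eta}$ per step. Together with the identity

$$\frac{w_{i+1}}{\rho_{i+1}}=\frac{w_i}{\rho_i}+\frac{u_{i+1}+g_i}{\rho_{i+1}},$$

this yields, for $i\le k\le j$,

$$\rho_k\le2\kappa\rho_i,\qquad \|w_k\|\le2(k+1)\sqrt{2\kappa\rho_k},\qquad \alpha_k^{\pm1}=O^*(1). \tag{10}$$

*The highest entries.* We claim that the entries of level $j$ with $d\ge2l$ satisfy (b), with $\phi_d$ in place of $\theta_d$, up to $O^*(\epsilon)\rho_j$. For $R_j[2l]$ and $D_j[2l+1]$ this follows from (a), (8) and (10), since they are computed dot products. For the other two entries, put

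$$\Delta_i=\frac{C_i[2l]-(r_{l+i},p_{l+i})}{\rho_i},\qquad \Delta_i'=\frac{D_i[2l]-\|p_{l+i}\|^2}{\rho_i}.$$

Both are $O^*(\epsilon)$ for $i=0$. Compare (5) with the expansions of the true dot products. As long as $|\Delta_i|,|\Delta_i'|\le1$, we obtain

$$\Delta_{i+1}=\Delta_i+O^*(\epsilon),\qquad \Delta_{i+1}'=\beta_i\Delta_i'+2\Delta_i+O^*(\epsilon).$$

Products of consecutive $\beta_i$ are at most $2\kappa$ by (10). So both quantities remain $O^*(\epsilon)$, and the claim follows from (8).

*Induction step.* Put $u=u_j-\alpha_jBw_j$, so that $(u,w_j)=0$. The bilinear expansions in (5) now give

$$\begin{aligned}
H_j[d]&=(u,\phi_d(B)w_j)+O^*(\epsilon)\rho_j &&(d\le2l),\\
R_{j+1}[d]&=(u,\theta_d(B)u)+\eta\rho_j\mathbf 1_{d=0}+O^*(\epsilon)\rho_j &&(d<2l).
\end{aligned}$$

In particular,

$$\rho_{j+1}\ge\|u\|^2+\tfrac12\eta\rho_j>0,\qquad \beta_j=O^*(1),\qquad |R_{j+1}[d]|\le\rho_{j+1}\quad(d<2l).$$

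Moreover, $r_{l+j+1}=Ju+O^*(\epsilon)\sqrt{\rho_j}$, so $\|r_{l+j+1}\|\le2\sqrt{\rho_{j+1}}$. The rounding error in the update of $p$ is therefore $O^*(\epsilon)\sqrt{\rho_{j+1}}$. For $d<2l$, the errors in the last two lines of (5) are $O^*(\epsilon)\rho_{j+1}$.

Abbreviating $R_{j+1}[d]$, $C_{j+1}[d]$ and $D_{j+1}[d]$ to $R$, $C$ and $D$, we conclude that Lemma 2 applies to

$$Y=\left[\frac{u}{\sqrt{\rho_j}},\ \frac{\beta_jw_j}{\sqrt{\rho_{j+1}}}\right],\qquad Z=\left[\frac{r_{l+j+1}}{\sqrt{\rho_j}},\ \frac{p_{l+j+1}-r_{l+j+1}}{\sqrt{\rho_{j+1}}}\right],$$

$$G_d=\begin{pmatrix}R/\rho_j&(C-R)/\sqrt{\rho_j\rho_{j+1}}\\(C-R)/\sqrt{\rho_j\rho_{j+1}}&(D-2C+R)/\rho_{j+1}\end{pmatrix}.$$

Set $u_{j+1}=\sqrt{\rho_j}\,Y'e_1$ and $w_{j+1}=u_{j+1}+\sqrt{\rho_{j+1}}\,Y'e_2$. These vectors satisfy (a)–(c). ∎

The lemma shows that every denominator in (5) is positive, so there is no breakdown. It also gives $\|r_{l+j}\|^2\le\rho_j$.

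### 4.4 Delay of convergence

The next lemma is a form of Greenbaum's theorem [10] and is not new. The construction by stacked copies is due to Chen [2], and the matrix $S$ to Paige [14]. We include a proof of the form that we need.

**Lemma 4.** *Let $B$ be symmetric, let $v_0,\dots,v_m$ be unit vectors, and let $\delta_j>0$. Suppose that for $j<m$,*

$$\|Bv_j-\delta_{j-1}v_{j-1}-\gamma_jv_j-\delta_jv_{j+1}\|\le\tau,\qquad\delta_j|(v_j,v_{j+1})|\le\tau.$$

*Then $\gamma_j,\delta_j$, $j<m$, are the exact Lanczos coefficients of a symmetric matrix whose eigenvalues lie within $60m^3\tau$ of $\operatorname{spec}(B)$.*

*Proof.* Let $T$ be the Jacobi matrix of order $m+1$ with these coefficients and $\gamma_m=0$. Put $V=[v_0,\dots,v_m]$ and $F=BV-VT$. Write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. Let $|M|$ denote the norm of $M$ with its last column deleted. Note that $|MM'|\le|M|\,\|M'\|$ for upper triangular $M'$.

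The matrix $E=TU-UT$ is upper triangular, and $E-E^T=V^TF-F^TV$. Its diagonal entries are $\delta_{j-1}(v_{j-1},v_j)-\delta_j(v_j,v_{j+1})$. Hence $|E|\le2m\tau$ and $|F|\le m\tau$.

Put $L=(I+U)^{-1}$, $S=I-L$ and $W=VL$. Direct calculation gives

$$W^TW=I-S^TS,\qquad TS-ST=LEL,\qquad BW-WT=FL-WEL.$$

Thus $\|S\|,\|W\|\le1$ and $\|L\|\le2$. Telescoping $TS^k-S^kT$ yields $|BWS^k-WS^kT|\le14m^2\tau$ for $k\le m$.

Stack $W,WS,\dots,WS^m$ vertically into $\mathcal V$. Since $S^{m+1}=0$, its columns are orthonormal. Let $\mathcal B=I_{m+1}\otimes B$, and let $\mathcal V_0$ and $\mathcal F$ be the first $m$ columns of $\mathcal V$ and of $\mathcal B\mathcal V-\mathcal VT$. Then $\|\mathcal F\|\le20m^3\tau$, and $\mathcal V_0^T\mathcal F$ is symmetric. Subtracting the symmetric matrix

$$\mathcal F\mathcal V_0^T+\mathcal V_0\mathcal F^T-\mathcal V_0\mathcal V_0^T\mathcal F\mathcal V_0^T$$

from $\mathcal B$ makes the first $m$ Lanczos relations exact. This matrix has norm at most $60m^3\tau$. ∎

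Take $v_j=(-1)^ju_j/\sqrt{\rho_j}$, and define $\gamma_j,\delta_j$ by (2). Eliminating $w_j$ from Lemma 3(c) gives the three-term relation for $Bv_j$ with remainder

$$\frac{(-1)^j}{\sqrt{\rho_j}}\left(\frac{f_j}{\alpha_j}-\frac{\beta_{j-1}f_{j-1}}{\alpha_{j-1}}-Bg_{j-1}\right)=O^*(\sqrt\eta).$$

For local orthogonality, put $\omega_j=(u_{j+1},u_j)/(\alpha_j\rho_j)=-\delta_j(v_j,v_{j+1})$. Then $\omega_0=O^*(\sqrt\eta)$, and for $j\ge1$,

$$\omega_j=\frac{(w_j,Bw_{j-1})}{\rho_{j-1}}+O^*(\sqrt\eta)=\omega_{j-1}+O^*(\sqrt\eta).$$

The first equality follows by substituting the recurrence for $u_{j+1}$ and then $u_j=w_j-\beta_{j-1}w_{j-1}-g_{j-1}$. The second follows by substituting the recurrence for $w_j$ and then $\alpha_{j-1}Bw_{j-1}=u_{j-1}-u_j+f_{j-1}$.

Lemma 4 therefore applies with $\tau=O^*(\sqrt\eta)$. The resulting matrix has its spectrum in $\Sigma$ and condition number at most $3\kappa$. Relations (2) determine $\alpha_j$ and $\beta_j$ successively, so exact CG for this matrix has relative residual norms $\sqrt{\rho_j/\rho_0}$. The optimality of CG now gives

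$$\|r_{l+j}\|\le\sqrt{\rho_j}\le\sqrt{3\kappa\rho_0}\,\mathcal M_j\le2\sqrt\kappa\,\mathcal M_j\|b\|. \tag{11}$$

### 4.5 Maximal attainable accuracy

Algorithm 1 updates $x$ and $r$ with the same coefficient and an explicitly computed $Ap_i$. Greenbaum's argument for classic CG [11] thus applies, whatever the coefficients are. One step changes $b-Ax_i-r_i$ by $O(\epsilon)(\|x_i\|+\|r_i\|+\|\tilde\alpha_ip_i\|)$, and $\|\tilde\alpha_ip_i\|=O(\|x_i\|+\|x_{i+1}\|)$. Hence, even without (6),

$$\|b-Ax_i-r_i\|=O(i\epsilon)\max_{k\le i}\big(\|x_k\|+\|r_k\|\big). \tag{12}$$

It remains to bound the iterates. We use a perturbed form of the monotonicity argument in [13]. Define

$$y_j=B^{-1}u_j,\qquad \mathcal E_j=(y_j,u_j),\qquad \pi_j=\frac{\|w_j\|^2}{\rho_j},\qquad \chi_j=\frac{(y_j,w_j)-\pi_j\mathcal E_j}{\rho_j}.$$

Then $\chi_0=0$. Lemma 3, (9) and (10) give

$$\mathcal E_{j+1}=\mathcal E_j-\alpha_j\rho_j+O^*(\sqrt\eta)\rho_j,$$

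$$(y_{j+1},w_j)=\chi_j\rho_j+\pi_j\mathcal E_{j+1}+O^*(\sqrt\eta)\rho_j. \tag{13}$$

The last line of (5), with $d=0$, gives $\pi_{j+1}=1+\beta_j\pi_j+O^*(\eta)$. Inserting this and (13) into

$$(y_{j+1},w_{j+1})=\mathcal E_{j+1}+\beta_j(y_{j+1},w_j)+(y_{j+1},g_j)$$

shows that $\chi_{j+1}=\chi_j+O^*(\sqrt\eta)$. So every $\chi_j$ is $O^*(\sqrt\eta)$.

Since $\pi_j$ and $\mathcal E_j$ are positive, both $(y_j,w_j)$ and $(y_{j+1},w_j)$ are at least $-O^*(\sqrt\eta)\rho_j$. Therefore

$$\|y_{j+1}\|^2-\|y_j\|^2=-\alpha_j(w_j,y_j+y_{j+1})+O^*(\sqrt\eta)\rho_j\le O^*(\sqrt\eta)\|b\|^2.$$

Summing over $j$ gives $\|y_j\|\le2\|x^*\|$. As $A^{-1}r_{l+j}=Jy_j$, we obtain

$$\|r_i\|\le\|A^{-1}r_i\|\le2\|x^*\|\qquad(l\le i\le l+m).$$

The same bound holds for $i<l$, where $r_i=\theta_i(A)b+O^*(\epsilon)\|b\|$.

Finally,

$$x_i=x^*-A^{-1}r_i-A^{-1}(b-Ax_i-r_i).$$

By (6), $\kappa(l+m)\epsilon$ is small, so (12) implies $\max_i\|x_i\|\le4\|x^*\|$. Substituting these bounds into (12) and adding (11) proves (7), and with it Theorem 2. ∎

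## 5 Conclusions

The storage of deep pipelined CG grows with the pipeline length because the method reconstructs the CG iterates. With Chebyshev shifts this reconstruction is unnecessary. The auxiliary vectors already define iterates that are at least as accurate, and these can be updated with the vector operations of classic CG.

The look-ahead is then confined to $O(l)$ scalars. Under the precision condition (6), a small regularization of these scalars rules out breakdown, bounds the delay of convergence, and preserves the attainable accuracy of classic CG.

Sharp exponents in (6), a finite precision analysis with preconditioning, and parallel experiments, including the practical choice of $\eta$, remain for future work.
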